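# The Cutting-Plane Landscape of Fracture Backdoors for ILP

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer linear program has a *fracture backdoor* if deleting a few global variables or constraints splits it into small components. Such programs can often be solved efficiently by algorithms designed for this structure. We ask whether general-purpose cutting planes benefit from it as well: how many rounds of Chvátal–Gomory cuts are needed to reach the integer hull?

For bounded coefficients, fracture number $k$ and $n$ variables, the answer has three parts. With global variables, a number of rounds independent of $n$ suffices. With global constraints, the worst case is $\Theta(n)$. With both, it is $n^{\Theta(k)}$, even though the problem is fixed-parameter tractable. For unary coefficients the advantage is reversed: global constraints give polynomial rank, whereas one global variable can force exponential rank. All bounds are unconditional and hold for arbitrary variable domains.

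## 1 Introduction

Dvořák, Eiben, Ganian, Knop and Ordyniak [10] introduced fracture backdoors for Integer Linear Programming (ILP). They classified the complexity of ILP by what the backdoor contains (variables, constraints, or both) and by the size of the coefficients (bounded, unary, or arbitrary). Their algorithms first find the backdoor and then build on it.

Backdoors were originally proposed to explain the success of solvers that are not told about the structure [21]. For ILP, a basic operation of such solvers is to add cutting planes. The classical measure of how much cutting a program needs is its *Chvátal rank*, the number of rounds of Chvátal–Gomory cuts that turn the linear relaxation into the integer hull [6]. Does a small fracture backdoor force a small rank, and does the kind of backdoor matter? We are not aware of earlier work on this question.

### 1.1 Our Contribution

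Table 1 gives the answer for all nine cases of [10].

| | Variable | Constraint | Mixed |
|---|---|---|---|
| bounded | $\Theta(1)$ (Cor. 8) | $\Theta(n)$ (Th. 11, 12) | $n^{\Theta(k)}$ (Th. 14) |
| unary | $2^{L^{\Theta(1)}}$ (Th. 16) | $L^{\Theta(k^2)}$ (Th. 15, 16) | $2^{L^{\Theta(1)}}$ (Th. 16) |
| arbitrary | $2^{L^{\Theta(1)}}$ (Th. 16) | $2^{L^{\Theta(1)}}$ (Th. 16) | $2^{L^{\Theta(1)}}$ (Th. 16) |

*Table 1: Worst-case Chvátal rank for a fixed fracture number $k\ge 11$. Here $n$ is the number of variables and $L$ is the encoding length. In the first row, the matrix entries are bounded by a fixed $\Delta\ge2$ and all other data are arbitrary.*

The rank is polynomial in exactly the cases that are solved in polynomial time in [10]. The first row, however, separates three cases that are all fixed-parameter tractable.

For variable backdoors, the integer hull is the intersection of the integer hulls of subprograms of bounded size. We prove this more generally for bounded primal treedepth. Hence two-stage and multi-stage stochastic programs with bounded blocks and coefficients have a rank independent of the number of scenarios.

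For constraint backdoors, which include $N$-fold programs, the integer hull has a description with bounded coefficients. Reaching it can still take linearly many rounds, even with a single global constraint, and linearly many always suffice.

For mixed backdoors, which include 4-block programs, the degree of the polynomial grows with $k$. In particular, no algorithm that only adds Chvátal–Gomory cuts to the given formulation runs in fixed-parameter time.

After the preliminaries, Section 3 develops the tools for the upper bounds. Sections 4 and 5 then follow the rows of the table.

### 1.2 Related Work

Cook, Gerards, Schrijver and Tardos [8] bounded the rank in terms of the matrix alone, but their bound is exponential in $n$. In the 0/1 cube, the rank is $O(n^2\log n)$ [14] and can be $\Omega(n^2)$ [19]. Conditions on a set of 0/1 points that force bounded rank are studied in [2].

The closest work on block-structured programs is by Eisenbrand and Rothvoss [13]. They describe the integer hull for a fixed matrix as the right-hand side ranges over a residue class, and apply this to the individual blocks of two-stage programs. Our bounds concern the hull of the entire program. Fixed-parameter algorithms for 4-block programs were recently obtained in [15, 17].

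Several ingredients are borrowed. We close an integrality gap one face at a time as in [7, 8], and scale the objective as in [14]. Theorem 7 glues local distributions along a tree, as in [3]. Lemma 9 is a variant of the proximity theorem of [9]. The lower bounds combine half-integral protection arguments [4, 7] and Chvátal's thin triangle [6] with known ways of generating large numbers, namely primes [10] and copied variables [5, 11].

## 2 Preliminaries

### 2.1 Integer Linear Programming

An instance consists of an integer matrix $A$ with $n$ columns and no zero row, an integer vector $b$, and bounds $l\le u$ with integer or infinite entries. Its relaxation and integer hull are
$$P=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\},\qquad P_I=\operatorname{conv}(P\cap\mathbb Z^n).$$
We let $\Delta\ge2$ bound the absolute values of the entries of $A$, and write $\operatorname{opt}(c)=\sup\{c\cdot x:x\in P_I\}$. The *slacks* $s_1,\dots,s_N$, where $N\le 2n$, are the functions $x_i-l_i$ and $u_i-x_i$ for the finite bounds. An *integer affine map* has integer coefficients and integer constant terms.

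The set $P_I$ is a polyhedron. If it is nonempty, it has the same recession cone as $P$, and every $x\notin P_I$ satisfies $c\cdot x>c\cdot z=\operatorname{opt}(c)$ for some $c$ and some $z\in P\cap\mathbb Z^n$ [20].

The *incidence graph* joins each variable to the constraints in which it has a nonzero coefficient. Following [10], the *fracture number* $\mathfrak p$ is the least $k$ such that deleting at most $k$ vertices leaves components with at most $k$ vertices each. The deleted vertices are called *global*. Allowing only variables, or only constraints, to be deleted defines $\mathfrak p^V$ and $\mathfrak p^C$, respectively.

### 2.2 Cutting Planes

The *closure* $Q'$ of a rational polyhedron $Q$ is defined by all inequalities $c\cdot x\le\lfloor\delta\rfloor$ such that $c$ is integer and $c\cdot x\le\delta$ holds on $Q$. It is again a rational polyhedron. Put $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. The *rank* of $P$ is the least $t$ with $P^{(t)}=P_I$.

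**Proposition 1** ([20, Chapters 4 and 23]). *Let $Q,R$ be rational polyhedra.*

1. *If an integer affine map $\pi$ satisfies $\pi(Q)\subseteq R$, then $\pi(Q^{(t)})\subseteq R^{(t)}$.*
2. *If $F$ is a face of $Q$, then $F^{(t)}=Q^{(t)}\cap F$.*
3. *If $Q$ lies in a rational affine subspace without integer points, then $Q'=\emptyset$.*

Linear functions that are bounded above on a nonempty polyhedron attain their maximum. So if an integer affine function is strictly below an integer $T$ on $Q$, it is at most $T-1$ on $Q'$.

### 2.3 ILP with Structured Matrices

A sum of vectors is *conformal* if no two summands have opposite signs in any coordinate. The *Graver elements* of $A$ are the nonzero integer kernel vectors that are not conformal sums of two such vectors. The *circuits* are the primitive integer kernel vectors of minimal support. Let $\kappa=\kappa(A)\geq 1$ be the largest $\ell_1$-norm of a circuit, or 1 if there is none. We use the following standard facts [18].

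- Circuits are Graver elements, and Graver elements have $\ell_\infty$-norm at most $n\kappa$.
- Every real kernel vector is a conformal sum of positive multiples of at most $n$ circuits.
- Every integer kernel vector is a conformal sum of Graver elements.

A *step* at $z\in P\cap\mathbb Z^n$ is an integer vector $g$ with $z+g\in P$. Every partial sum in a conformal decomposition of a step into Graver elements is again a step. Hence $P_I$ lies in $z$ plus the cone of the Graver steps at $z$, and $z$ is optimal exactly when no Graver step improves it.

A matrix has *primal treedepth* at most $d$ if its variables can be arranged in a rooted forest so that each root-to-leaf path has at most $d$ variables and the variables of each constraint lie on one such path. If $\mathfrak p^V\le k$, the primal treedepth is at most $2k$.

**Proposition 2** ([1, 12, 16]). *There is a computable function $\gamma(d,\Delta)$ such that every Graver element $g$ of $A$ satisfies*

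1. *$\|g\|_\infty\le\gamma(d,\Delta)$ if $A$ has primal treedepth at most $d$, and*
2. *$\|g\|_1\le\gamma(d,\Delta)$ if $\mathfrak p^C\le d$.*

## 3 Closing the Integrality Gap

For a positive integer $\sigma$ and a point $p\in P$, let
$$E_\sigma(p)=\{x: Ax=b,\ s_j(x)=s_j(p)\text{ whenever }s_j(p)<\sigma\}.$$
This affine subspace freezes the coordinates that are close to a bound and frees all others. Put $\tau(\sigma)=3(2n\sigma^2+1)$.

**Lemma 3.** *Let $Q\subseteq P$ be a rational polyhedron such that no $E_\sigma(p)$ with $p\in Q$ contains an integer point. Then $Q^{(\tau(\sigma))}=\emptyset$.*

*Proof.* Write $\xi_j=\sigma-s_j$, so that $\xi_j\le\sigma$ on $P$. For $a\in\{0,\dots,\sigma\}^N$ define
$$\Lambda_a=\sum_j(2a_j\xi_j-a_j^2),\qquad \Phi=\max_a\Lambda_a .$$
Each $\Lambda_a$ is integer affine. Since $2a_j\xi_j-a_j^2=\xi_j^2-(\xi_j-a_j)^2$, the maximum is attained exactly when each $a_j$ is an element of $\{0,\dots,\sigma\}$ nearest to $\xi_j$. Moreover, $0\le\Phi\le2n\sigma^2$ on $P$. It therefore suffices to show that if $\Phi\le T$ on a rational polyhedron $R\subseteq Q$, with $T$ an integer, then $\Phi\le T-1$ on $R^{(3)}$.

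*First round.* Let $p\in R'$ satisfy $\Lambda_a(p)=T$. We claim that every positive $\xi_j(p)$ is an integer. Suppose that $e<\xi_j(p)<e+1$ for some $e\in\{0,\dots,\sigma-1\}$. Obtain $a^0$ and $a^1$ from $a$ by setting the $j$-th entry to $e$ and $e+1$, and let
$$M=\tfrac12(\Lambda_{a^0}+\Lambda_{a^1})+\tfrac12 .$$
Then $M$ arises from $\Lambda_a$ by replacing the $j$-th summand with
$$(2e+1)\xi_j-e(e+1)=\xi_j^2+(\xi_j-e)(e+1-\xi_j).$$
So $M$ is integer affine. As $M\le T+\frac12$ on $R$, we have $M\le T$ on $R'$. But at $p$ the new summand exceeds $\xi_j^2$, while the old one is at most $\xi_j^2$. Hence $M(p)>T$, a contradiction.

*Second round.* Fix $a$ and consider the face $F=R'\cap\{\Lambda_a=T\}$ of $R'$. At each $p\in F$, the vector $a$ attains the maximum defining $\Phi$. By the claim, $a_j=\max(\xi_j(p),0)$ for all $j$. Thus $E_\sigma(p)$ is the same rational subspace for all $p\in F$. It contains $F$ and has no integer point, so $F'=\emptyset$. By Proposition 1(2), $\Lambda_a<T$ on $R^{(2)}$.

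*Third round.* It follows that $\Lambda_a\le T-1$ on $R^{(3)}$ for every $a$. ∎

We say that $\sigma$ *suits* $c\in\mathbb Z^n$ if the following holds: whenever $p\in P$ and $E_\sigma(p)$ contains an integer point, it contains an integer point $z$ with $\|z-p\|_\infty\le\sigma$ and $c\cdot z\ge c\cdot p$. Such a point $z$ lies in $P$, because the slacks below $\sigma$ are unchanged and the others drop by at most $\sigma$.

**Lemma 4.** *Suppose that $\sigma$ suits $c$.*

1. *If $P_I=\emptyset$, then the rank of $P$ is at most $\tau(\sigma)$.*
2. *If $\operatorname{opt}(c)$ is finite and $c\cdot x\le\operatorname{opt}(c)+G$ holds on $P^{(t)}$ for an integer $G\ge0$, then $c\cdot x\le\operatorname{opt}(c)$ holds after $G(\tau(\sigma)+1)$ further rounds.*

*Proof.* If $p\in P$ and $c\cdot p>\operatorname{opt}(c)$, then $E_\sigma(p)$ has no integer point. Part 1 follows from Lemma 3 with $Q=P$.

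For part 2, let $G\ge1$ and apply Lemma 3 to the face of $P^{(t)}$ on which $c\cdot x=\operatorname{opt}(c)+G$. After $\tau(\sigma)$ rounds this face has disappeared, and one more round lowers $G$ by one. ∎

These lemmas give an auxiliary bound in terms of circuits.

**Theorem 5.** *The rank of $P$ is $O(n^8\kappa^4\log(2n\kappa))$.*

*Proof.* Put $\sigma=n\kappa$. This value bounds the entries of all Graver elements.

It also suits every $c$. Indeed, let $z^0\in E_\sigma(p)$ be integer, and write $z^0-p=\sum_{i\le n}\lambda_ig_i$ with circuits $g_i$ that vanish on the frozen coordinates. Round each $\lambda_i$ up or down to an integer $\lambda'_i$ with $(\lambda_i-\lambda_i')\,c\cdot g_i\ge0$. Then $z^0-\sum\lambda'_ig_i$ is the required point. By Lemma 4(1), we may now assume $P_I\ne\emptyset$.

Let $x^*\in P\setminus P_I$, and choose $c$ and an integer point $z\in P$ with $c\cdot x^*>c\cdot z=\operatorname{opt}(c)$. Drop every bound whose slack at $z$ is at least $\sigma$. Call the resulting polyhedron $\tilde P$, and let $s$ be the vector of its slacks. The Graver steps at $z$ are the same for $\tilde P$ and $P$, so $z$ is still optimal. By linear programming duality, there is a real vector $y\ge0$ such that $c\cdot x+y\cdot s(x)$ is constant on $\{Ax=b\}$. Thus $y\cdot s(x^*)<y\cdot s(z)$, and $y$ lies in the cone
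$$\{y\ge0: y\cdot(s(z+g)-s(z))\ge0\text{ for all Graver steps }g\text{ at }z\}.$$
By Cramer's rule, this cone is generated by integer vectors with entries at most $(2n\sigma)^{2n}$. Replacing $y$ by a suitable generator, we obtain an integer vector $y\ge0$ whose entries have $O(n\log(2n\kappa))$ bits and which satisfies
$$y\cdot s(x^*)<m(y),\qquad\text{where } m(y)=\min\{y\cdot s(x):x\in\tilde P\cap\mathbb Z^n\}.$$

Next we show that for every integer vector $y'\ge0$, the minimum $m(y')$ is attained at a point $z'$ with $\|s(z')\|_1\le G:=6n^2\sigma^2$. Take any minimizer and decompose its difference from $z$ conformally into Graver elements. Discard the summands that decrease no slack. This preserves feasibility and does not increase the value. By conformality, at most $\|s(z)\|_1\le2n\sigma$ summands remain. So every slack of the resulting point is at most $\sigma+2n\sigma^2$, as required.

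Finally, write $y=2y'+e$ with a 0/1 vector $e$. Once $y'\cdot s\ge m(y')$ has been derived for $\tilde P$, we also have $y\cdot s\ge2m(y')$. On the other hand,
$$m(y)\le y\cdot s(z')\le 2m(y')+G.$$
By Lemma 4(2), another $G(\tau(\sigma)+1)=O(n^7\kappa^4)$ rounds yield $y\cdot s\ge m(y)$. Induction on the number of bits, starting from $y=0$, shows that $x^*$ is cut off from $\tilde P\supseteq P$ within the stated number of rounds. ∎

**Lemma 6.** *If $B$ is obtained from $A$ by deleting $r$ rows, then $\kappa(A)\le(r+1)!\,\Delta^r\kappa(B)^{r+1}$.*

*Proof.* Let $g$ be a circuit of $A$. The kernel vectors of $B$ supported within the support of $g$ form a space of dimension $q\le r+1$. This space has a basis $h_1,\dots,h_q$ of circuits of $B$. Applying the deleted rows to the basis gives a matrix of rank $q-1$ with entries at most $\Delta\kappa(B)$ in absolute value. By Cramer's rule, that matrix has a nonzero integer kernel vector $\lambda$ with $\|\lambda\|_\infty\le r!(\Delta\kappa(B))^r$. The vector $\sum\lambda_ih_i$ is a nonzero integer multiple of $g$. ∎

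## 4 The Case of Bounded Coefficients

Throughout this section, $f$ denotes a computable function that may differ between statements.

### 4.1 Variable Backdoors

For a set $W$ of variables, let $P^W\subseteq\mathbb R^W$ be defined by the bounds on $W$ and by the constraints all of whose variables belong to $W$.

**Theorem 7.** *Let $A$ have primal treedepth at most $d$. Then $x\in P_I$ if and only if $x_W\in(P^W)_I$ for every set $W$ of at most $f(d,\Delta)$ variables.*

*Proof.* Necessity is clear. For sufficiency, let $x\notin P_I$, and assume first that $P_I\neq\emptyset$. Choose $c$ and an integer point $z\in P$ with $c\cdot x>c\cdot z=\operatorname{opt}(c)$. Fix a forest witnessing the treedepth, and put $\gamma=\gamma(d,\Delta)$ and $D=(2\gamma+1)^d$.

For a variable $v$, let $U(v)$ be the path from its root to $v$. Let $H_v$ be the set of integer vectors $h$ indexed by $U(v)$ with $\|h\|_\infty\le\gamma$ and $z_{U(v)}+h\in P^{U(v)}$. Then $|H_v|\le D$. For a set $W$ closed under taking ancestors, a *consistent family* on $W$ consists of nonnegative measures $\mu_v$ on $H_v$, one for each $v\in W$, such that

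- $\sum_h\mu_v(h)h_v=x_v-z_v$, and
- if $v$ has a parent $w$, then the marginal of $\mu_v$ on $U(w)$ is $\mu_w$.

If $x_W\in(P^W)_I$, then a consistent family on $W$ exists. Indeed, $x_W-z_W$ is then a nonnegative combination of Graver steps of $P^W$ at $z_W$. Their entries are at most $\gamma$ in absolute value, so we can take the marginals of this combination.

On the other hand, some tree of the forest has no consistent family. To see this, glue a consistent family from the root downwards, extending to each child by the conditional distribution given the path to its parent. This produces a measure on vectors whose restrictions to all root paths lie in the sets $H_v$. Since each constraint lies on a root path, these vectors, extended by zeros, are steps at $z$. If every tree had a consistent family, $x-z$ would be a nonnegative combination of steps, contradicting $c\cdot x>c\cdot z$.

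**Claim.** *Let the longest downward path from $v$ have $t$ vertices, and fix a measure at the parent of $v$, if there is one. If no consistent extension to all of the subtree at $v$ exists, then none exists to some subtree rooted at $v$ with at most $(D+2)^t$ vertices.*

We use induction on $t$. Let $C$ be the convex set of measures $\mu_v$ satisfying the two conditions at $v$. If $C$ is empty, take the subtree $\{v\}$.

Otherwise, each $\mu_v\in C$ fails to extend to the subtree of some child. By induction, it fails to extend to some subtree $S$ that is rooted at this child and has at most $(D+2)^{t-1}$ vertices. For each such $S$, the measures in $C$ that do extend to $S$ form a convex subset of $\mathbb R^{H_v}$. These finitely many sets have empty intersection. By Helly's theorem, at most $D+1$ of them already have empty intersection. The union of the corresponding subtrees, together with $v$, proves the claim.

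Applying the claim at a root gives a set $W$ with $|W|\le(D+2)^d$ and $x_W\notin(P^W)_I$.

If $P_I=\emptyset$, add to each constraint two new nonnegative variables with coefficients $1$ and $-1$. The new polyhedron $\tilde P$ has integer points, and the treedepth grows by at most two. As $P\times\{0\}$ is a face of $\tilde P$, we have $(x,0)\notin\tilde P_I$. The first case gives a small set $W$ witnessing this. Let $W_0$ consist of the original variables in $W$. Since $P^{W_0}\times\{0\}\subseteq\tilde P^W$, we conclude that $x_{W_0}\notin(P^{W_0})_I$. ∎

**Corollary 8.** *If $A$ has primal treedepth at most $d$, then the rank of $P$ is at most $f(d,\Delta)$. In particular, the rank is bounded by a function of $\mathfrak p^V$ and $\Delta$.*

*Proof.* By Cramer's rule and Theorem 5, all the polyhedra $P^W$ in Theorem 7 have rank at most some $t$ depending only on $d$ and $\Delta$. By Proposition 1(1), every $x\in P^{(t)}$ satisfies $x_W\in(P^W)_I$ for all these $W$. ∎

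### 4.2 Constraint Backdoors

Fix a backdoor witnessing $\mathfrak p^C\le k$ and put $\gamma=\gamma(k,\Delta)$. We call the remaining components *blocks*. Write $x_i$ for the variables of block $i$ and $A_i$ for their coefficients in the global constraints. Let $X_i$ be the set of integer vectors satisfying the constraints and bounds of block $i$.

We need a proximity lemma and a bound on the coefficients of the integer hull.

**Lemma 9.** *For all $k,\Delta,C$ there is a computable integer $\rho$ with the following property. Suppose that $P_I\ne\emptyset$, $\|c\|_\infty\le C$, $Ap=b$, and $p_i\in\operatorname{conv}X_i$ for every block $i$. Then some $z\in P\cap\mathbb Z^n$ satisfies $\|z-p\|_\infty\le\rho$ and $|c\cdot(z-p)|\le\rho$.*

*Proof.* For each block, choose a finite box such that $p_i$ is the mean of a distribution on the points of $X_i$ in this box. Among these distributions take one minimizing the expected squared Euclidean norm, and let $Y_i$ be its support.

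We claim that $Y_i$ has $\ell_\infty$-diameter at most $\gamma$. Suppose that $x,x'\in Y_i$ differ by more than $\gamma$ in some coordinate. In a conformal decomposition of $x'-x$ into Graver elements of the block, at least two summands are nonzero in this coordinate. So $x'-x=g+h$ conformally, with kernel vectors $g,h$ satisfying $g\cdot h>0$. Moving equal masses from $x$ and $x'$ to $x+g$ and $x+h$ preserves the mean and lowers the expected squared norm. This proves the claim.

Consider the linear system asking for one distribution on each $Y_i$, with means $p_i'$, such that
$$\sum_iA_ip'_i=\sum_iA_ip_i\qquad\text{and}\qquad c\cdot p'=c\cdot p .$$
It is feasible, and in a basic solution all but at most $k+1$ of the distributions are concentrated on one point. Replace each exceptional $p'_i$ by any point of $Y_i$. We obtain an integer vector $z^0$ that satisfies all bounds and local constraints, with $\|z^0-p\|_\infty\le\gamma$. Both $|c\cdot(z^0-p)|$ and the residual $e=Az^0-b$ on the global rows are bounded in terms of $k,\Delta,C$.

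Now take any $z^1\in P\cap\mathbb Z^n$ and append to $A$ a unit column for each global row. The new matrix still has $\mathfrak p^C\le k$, and $(z^1-z^0,e)$ lies in its kernel. In a conformal decomposition into Graver elements, at most $\|e\|_1$ summands are nonzero on the new columns. Their sum is $(g,e)$ for some $g$ with $\|g\|_1\le\gamma\|e\|_1$. The point $z=z^0+g$ satisfies $Az=b$ and lies coordinatewise between $z^0$ and $z^1$. It is therefore as required. ∎

**Lemma 10.** *If $P_I\ne\emptyset$, then $P_I$ is defined by inequalities $c\cdot x\le\operatorname{opt}(c)$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le f(k,\Delta)$.*

*Proof.* Let $z\in P\cap\mathbb Z^n$ be optimal for a real objective $c$. It suffices to express $c$ as a nonnegative combination of bounded integer objectives for which $z$ is also optimal.

A *move* of block $i$ is an integer vector $h$ with $\|h\|_1\le\gamma$ and $z_i+h\in X_i$. Its *type* is $A_ih$ and its *value* is $c_i\cdot h$. There are at most $(2\Delta\gamma+1)^k$ types.

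For each type $a$, order the blocks that have a move of type $a$ by decreasing value of their best such move. *Mark* the first $\gamma$ of them, or all if there are fewer. After doing this for every type, call $a$ *common* if some unmarked block has a move of type $a$. For a common type $a$, let $\theta_a$ be the value of the $\gamma$-th block in its order.

Let $K$ be the cone of all $(c',\theta')$ satisfying the following inequalities.

(a) $c'_i\cdot h\le\theta'_a$ whenever $h$ is a move of type $a$ in an unmarked block $i$.

(b) $\sum_{i\in I}c'_i\cdot h_i+\sum_{j=1}^q\theta'_{a_j}\le0$ whenever $I$ is a set of marked blocks with moves $h_i$, the types $a_1,\dots,a_q$ are common, $|I|+q\le\gamma$, and $\sum_{i\in I}A_ih_i+\sum_ja_j=0$.

The pair $(c,\theta)$ lies in $K$. Condition (a) holds by the choice of $\theta$. For (b), replace each $a_j$ in turn by a move of that type with value at least $\theta_{a_j}$, in a block not used so far. This is possible because there are $\gamma$ candidate blocks and at most $\gamma-1$ are in use. The resulting moves form a step at $z$, so their total value is at most zero.

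Conversely, $z$ is optimal for $c'$ whenever $(c',\theta')\in K$. Indeed, every Graver step $g$ consists of at most $\gamma$ moves whose types sum to zero, and (a) and (b) then give $c'\cdot g\le0$.

The system defining $K$ has coefficients at most $\gamma$ in absolute value. The vector $\theta'$ and the marked blocks account for a bounded number of its unknowns. Apart from these, each inequality involves at most one block. So the system has primal treedepth bounded in terms of $k$ and $\Delta$.

Intersect $K$ with an orthant containing $(c,\theta)$. Each extreme ray of this pointed cone is spanned by a circuit of a subsystem. By Proposition 2(1), these circuits have bounded entries. Their $c'$-parts are the required objectives. ∎

**Theorem 11.** *If $\mathfrak p^C\le k$, then the rank of $P$ is at most $f(k,\Delta)\cdot n$.*

*Proof.* Let $C$ be the bound in Lemma 10, and let $\rho\geq1$ be given by Lemma 9.

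We first show that $\sigma=\rho(1+\gamma)$ suits every integer $c$ with $\|c\|_\infty\le C$. Suppose that $E=E_\sigma(p)$ contains an integer point. View $E$ as the relaxation of the instance in which the frozen coordinates are fixed and the others are unbounded. Each block of this instance defines a rational affine subspace with an integer point, and such a subspace is the convex hull of its integer points. So Lemma 9 applies. It gives an integer point $z\in E$ with $\|z-p\|_\infty\le\rho$ and $c\cdot z\ge c\cdot p-\rho$.

If $c\cdot z\geq c\cdot p$, we are done. Otherwise $c$ is not constant on $E$, so some circuit $g$ vanishing on the frozen coordinates has $c\cdot g\ge1$. Then $z+\rho g$ is the required point.

If $P_I=\emptyset$, Lemma 4(1) finishes the proof. Otherwise, apply Theorem 5 to each block. For some $t$ depending only on $k$ and $\Delta$, every $p\in P^{(t)}$ satisfies $p_i\in\operatorname{conv}X_i$ for all $i$. By Lemma 9, each inequality from Lemma 10 then holds on $P^{(t)}$ up to an additive error of $\rho$. By Lemma 4(2), all of them hold after $\rho(\tau(\sigma)+1)$ further rounds. This number is linear in $n$. ∎

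The linear bound is attained with one global constraint.

**Theorem 12.** *There are arbitrarily large instances with $\Delta=2$ and $\mathfrak p^C\le11$ whose rank is at least $n/14$.*

*Proof.* Let $T\subseteq\mathbb R^3$ be the tetrahedron defined by
$$x_1+x_2+x_3\le2,\qquad x_1\le x_2+x_3,\qquad x_2\le x_1+x_3,\qquad x_3\le x_1+x_2 .$$
Its only integer points are its vertices $000,110,101,011$, all of which have even coordinate sum. For even $m$, let $Q$ consist of all $(x,w)\in T^m\times\mathbb R$ with $\sum_jx_j=2w+1$. Then $Q$ has no integer point.

A *state of order $q$*, for even $q$, is a point of $Q$ in which $q$ of the triples are *central*, that is, equal to $(\frac12,\frac12,\frac12)$, and the others are vertices of $T$. All coordinates of a state, including $w$, lie in $\frac12\mathbb Z$. We show by induction that states of order at least $2t$ belong to $Q^{(t)}$. This is clear for $t=0$.

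Let $p$ have order $q\ge2t+2$. Choose two coordinates from different central triples. Let $d$ change each of them by $\frac12$ or $-\frac12$, and change $w$ by half the sum of these changes. In $p\pm d$, the two affected triples are midpoints of edges of $T$. Hence $p\pm d$ are convex combinations of states of order $q-2$, and so lie in $Q^{(t)}$.

Let $c$ be integer with $c\cdot(x,w)\le\delta$ on $Q^{(t)}$. There are two cases.

- If $c\cdot d\ne0$ for some such $d$, then $|c\cdot d|\ge\frac12$, so $c\cdot p+\frac12\le\delta$. Since $c\cdot p\in\frac12\mathbb Z$, it follows that $c\cdot p\le\lfloor\delta\rfloor$.
- Otherwise, $c_j+c_w/2=0$ for every coordinate $j$ of a central triple. Then $c_w$ is even, and $c\cdot p=\sum_j(c_j+c_w/2)p_j-c_w/2$ is an integer. Again $c\cdot p\le\lfloor\delta\rfloor$.

Thus $p\in Q^{(t+1)}$, and consequently $Q^{(m/2)}\ne\emptyset$.

Adding four slack variables per triple gives an instance in equation form with $n=7m+1$ and no integer point. Deleting the global equation leaves components with at most 11 vertices. By Proposition 1(1), the rank exceeds $m/2$. ∎

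### 4.3 Mixed Backdoors

The remaining lower bounds use an unbounded version of Chvátal's triangle.

**Lemma 13.** *Consider an instance whose only bounds are $w^+,w^-\ge0$, where these two variables occur only in the constraint $y=w^+-w^-$. Suppose that, for a positive integer $\Pi$, the other constraints*

1. *force $y$ to be an odd multiple of $\Pi$ in every integer solution, and*
2. *have a family of solutions that is an integer affine function of a real parameter $a$, with $y=\Pi(2a+1)$.*

*Then $P^{(t)}$ contains a point with $w^++w^-=t$ for each $0\le t\le\Pi$, and the rank of $P$ is at least $\Pi$.*

*Proof.* Extend the family by $w^+=v+\Pi(a+1)$ and $w^-=v-\Pi a$. This integer affine map sends
$$K=\{(a,v):v\ge\Pi a,\ v\ge-\Pi(a+1)\}$$
into $P$. Let $p_t=(-\frac12,\frac{t-\Pi}2)$. Then $p_0\in K$, and $p_\Pi$ is the midpoint of the integer points $(-1,0)$ and $(0,0)$ of $K$.

Suppose that $p_t\in K^{(t)}$ with $t<\Pi$, and let $\alpha a+\beta v\le\delta$ hold on $K^{(t)}$, with $\alpha,\beta$ integers. If $\beta\ge0$, the value at $p_{t+1}$ is at most the value at $p_\Pi$, which is at most $\lfloor\delta\rfloor$. If $\beta\le-1$, the value at $p_t$ lies in $\frac12\mathbb Z$ and is at most $\delta$, and the value at $p_{t+1}$ is smaller by at least $\frac12$. In both cases the rounded inequality holds at $p_{t+1}$. Hence $p_t\in K^{(t)}$ for all $t\le\Pi$.

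The image of $p_t$ lies in $P^{(t)}$ and has $w^++w^-=t$. Every integer point of $P$ has $w^++w^-\ge|y|\ge\Pi$. ∎

**Theorem 14.** *If $\mathfrak p\le k$, then the rank of $P$ is at most $f(k,\Delta)\,n^{O(k)}$. For each fixed $k\ge4$, there are instances with $\Delta=2$ and $\mathfrak p\le k$ whose rank is $\Omega(n^{\lfloor k/2\rfloor})$.*

*Proof.* Deleting the global constraints leaves a matrix $B$ of primal treedepth at most $2k$, so $\kappa(B)\le n\gamma(2k,\Delta)$. Lemma 6 and Theorem 5 give the upper bound.

For the lower bound, put $q=\lfloor k/2\rfloor$ and take the constraints
$$y_0=2a+1,\qquad x_{j,i}=y_{j-1},\qquad y_j=\sum_{i=1}^mx_{j,i},\qquad y_q=w^+-w^-,$$
for $1\le j\le q$ and $1\le i\le m$. Deleting $y_0,\dots,y_{q-1}$ and the $q$ summation constraints leaves components with at most four vertices. There are $qm+q+4$ variables, and Lemma 13 applies with $y=y_q$ and $\Pi=m^q$. ∎

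A relaxation obtained by adding $t$ Chvátal–Gomory cuts contains $P^{(t)}$. A pure cutting-plane algorithm using these cuts therefore needs $\Omega(n^{\lfloor k/2\rfloor})$ of them to minimize $w^++w^-$ on these instances.

## 5 Unary ILP

We now let $\Delta$ grow with the instance. In unary encoding, $n$ and $\Delta$ are both $O(L)$.

### 5.1 The Upper Bound

**Theorem 15.** *If $\mathfrak p^C\le k$, then the rank of $P$ is at most $n^9(k\Delta)^{O(k^2)}$.*

*Proof.* Deleting the global constraints leaves a block-diagonal matrix $B$ with at most $k$ columns per block. Cramer's rule gives $\kappa(B)\le(k\Delta)^{k+1}$. By Lemma 6, $\kappa(A)\le(k\Delta)^{O(k^2)}$. Now apply Theorem 5. ∎

### 5.2 Lower Bounds

**Theorem 16.** *The following ranks occur for arbitrarily large $L$:*

1. *$\Omega(L^{k\lfloor k/2\rfloor-2})$ on unary instances with $\mathfrak p^C\le k$, for each fixed $k\ge4$;*
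2. *$2^{\Omega(\sqrt L)}$ on unary instances with $\mathfrak p\le\mathfrak p^V\le3$;*
3. *$2^{\Omega(L)}$ on binary instances with $\mathfrak p,\mathfrak p^V,\mathfrak p^C\le6$.*

*Moreover, every instance has rank at most $2^{L^{O(1)}}$.*

*Proof.* Each construction is an application of Lemma 13.

For part 1, put $d=\lfloor k/2\rfloor$ and $q=kd-2$. Take the $kd$ constraints
$$y_0=2a+1,\qquad y_j=\Delta y_{j-1}\quad(1\le j\le q),\qquad y_q=w^+-w^-,$$
in this order. Deleting every $d$-th one leaves components with at most $2d-1$ vertices. Here $\Pi=\Delta^q$, and $L=O(\Delta)$ for fixed $k$.

For part 2, take $y=2x_0+1$, the constraint $y=px_p$ for each odd prime $p\le\Delta$, and $y=w^+-w^-$. Deleting $y$ leaves components with at most three vertices. Let $\Pi$ be the product of these primes. Every integer solution has $y$ odd and divisible by $\Pi$. The family required by Lemma 13 is
$$x_0=\Pi a+\frac{\Pi-1}{2},\qquad x_p=\frac{\Pi}{p}(2a+1).$$
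We have $L=O(\Delta^2)$, and Chebyshev's estimate gives $\Pi=2^{\Omega(\Delta)}$.

For part 3, take $y=2\Pi a+\Pi$ and $y=w^+-w^-$. The incidence graph has six vertices, and $L=O(\log\Pi)$.

The final assertion follows from Theorem 5, since Cramer's rule gives $\kappa\le2^{L^{O(1)}}$. ∎

## 6 Concluding Notes

For fixed fracture number, Chvátal–Gomory cuts reach the integer hull in polynomially many rounds in exactly the cases of [10] that are solvable in polynomial time. Within those cases, the rank distinguishes the three kinds of backdoor. Global variables with bounded coefficients cost a constant number of rounds, global constraints cost linearly many, and their combination costs a polynomial whose degree is proportional to the fracture number.

Two questions remain. The first is to determine the exact exponent in Theorem 14. The second concerns the stronger split cuts. The cone in Lemma 13 is resolved by a single split on $a$, so our lower bound for mixed backdoors does not carry over. Is the split rank of programs with bounded coefficients and mixed fracture number $k$ at most $f(k,\Delta)\,n^{O(1)}$?
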